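\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Where the Proximal Point Method Stops: a Log-Log Law for Weak Sharp Minima in Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate the terminal point of the proximal point method for a convex function $f$ with a set $U$ of weak sharp minimizers of modulus $\alpha$, on a Hadamard manifold of sectional curvature at most $-1$. If $f$ is $L$-Lipschitz, this point lies within distance $\frac12\ln(1+\ln(L/\alpha))+13$ of the minimizer nearest to the starting point. This holds in every dimension, for every starting point and for all nonsummable step sizes, and in the hyperbolic plane it is optimal up to an additive constant. For the class defined by $\alpha d_U\le f-\min f\le\alpha\kappa(d_U)d_U$, with $\kappa\ge1$ nondecreasing, a bound valid on all such manifolds exists if and only if $\int_0^\infty e^{-r}\ln(1+\ln\kappa(r))\,dr$ is finite, and we find its exact leading term. On an arbitrary Hadamard manifold, the problems with a fixed ratio $L/\alpha>1$ admit a uniform bound if and only if the manifold is Gromov hyperbolic.
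\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{P}
\begin{array}{cl}
(P) & \min f(p)\\
& \textnormal{s.t.}\ \ p\in M,
\end{array}
\end{equation}
where $M$ is a Hadamard manifold and $f:M\to\mathbb R$ is convex, with optimal value $f^*$ and solution set $U\neq\emptyset$. From $p^0\in M$, the proximal point method computes
\begin{equation}\label{prox}
p^{k+1}=\operatorname{argmin}_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\},\qquad \lambda_k>0,\qquad\sum_{k=0}^\infty\frac1{\lambda_k}=+\infty .
\end{equation}
Ferreira and Oliveira \cite{FO} showed that $\{p^k\}$ converges to some $\bar p\in U$. Bento and Cruz Neto \cite{BC} showed that $\bar p$ is reached after finitely many steps when $U$ is a set of weak sharp minimizers and $\lambda_k$ is bounded away from $0$ and $\infty$. Their theorem carries that of Ferris \cite{F} to manifolds by means of the theory of Li et al.\ \cite{LMWY}; see \cite{WLLY} for vector fields.

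Weak sharp minima were introduced in order to allow many solutions \cite{BF}, yet these theorems do not say which solution is returned. The natural candidate is the projection $\Pi_U(p^0)$, which is the answer whenever one step suffices. The convergence theory gives only $d(\bar p,\Pi_U(p^0))\le d_U(p^0)$, where $d_U$ is the distance to $U$. In linear spaces the selection problem is old. Lemaire \cite{Le} gave an asymptotic variational principle for the limit of steepest descent. Solodov and Svaiter \cite{SS} modified the proximal method so that it converges to the projection. Dauber et al.\ \cite{DFKL} showed that the limit of gradient descent is not, in general, the solution preferred by a strongly convex regularizer. We know of no earlier estimate of $d(\bar p,\Pi_U(p^0))$ that exploits curvature.

We prove that in negative curvature the unmodified method finds the nearest solution up to an error that does not depend on the starting point. Suppose that the sectional curvature is at most $-1$ and that
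\begin{equation}\label{G}
\alpha\, d_U(q)\le f(q)-f^*\le\alpha\,\kappa(d_U(q))\,d_U(q),\qquad q\in M,
\end{equation}
where $\alpha>0$ and $\kappa:[0,\infty)\to[1,\infty)$ is nondecreasing. The first inequality is weak sharpness. The second holds with $\kappa\equiv L/\alpha$ if $f$ is $L$-Lipschitz, and with some $\kappa$ if $f$ is bounded on each set $\{d_U\le r\}$. Theorem~\ref{thm:main} states that
\begin{equation}\label{I}
d(\bar p,\Pi_U(p^0))\le I(\kappa)+13,\qquad I(\kappa):=\frac12\int_0^\infty\ln\big(1+\ln\kappa(r)\big)\frac{\sinh r}{\cosh^2r}\,dr .
\end{equation}
For constant $\kappa$ we have $I(\kappa)=\frac12\ln(1+\ln\kappa)$, which is less than $3$ even for $\kappa=10^{100}$.

This integral is the true size of the error. In the hyperbolic plane the worst error under \eqref{G} is $I(\kappa)+O(1)$ for constant $\kappa$. It is $I(\kappa)+O(\ln(2+I(\kappa)))$ in general, and it is infinite when $I(\kappa)$ is (Theorem~\ref{thm:sharp}). The threshold is thus at triply exponential growth: for $\kappa(r)=\exp\exp(e^{cr})$ the error is bounded exactly when $c<1$. The criterion has the same form as the one in Levinson's log-log theorem for holomorphic functions \cite{Lev}, which we do not use.

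Finally, for constant $\kappa>1$ and constant $\lambda_k$, we obtain a dichotomy on all Hadamard manifolds (Theorem~\ref{thm:hyp}). The worst error is bounded if $M$ is Gromov hyperbolic, and otherwise it grows linearly with $d_U(p^0)$. The bounded half of this statement is a short consequence of the Morse lemma on quasi-geodesics. That lemma gives neither the value \eqref{I} nor the case of unbounded $\kappa$.

Section~\ref{sec2} collects the geometric facts that we need. Section~\ref{sec3} proves the upper bound. Section~\ref{sec4} treats its optimality and the dichotomy, and Section~\ref{sec5} contains closing comments.

\section{Notation and terminology}\label{sec2}
The standard facts recalled here without proof are in \cite{Ba,BH}.

\subsection{Preliminaries on Riemannian Geometry}
Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. We write $[p,q]$ for the geodesic segment from $p$ to $q$, and $\mathbb H^2$ for the plane of constant curvature $-1$. The distance between two affinely parametrized geodesics is a convex function of the parameter. The map $\exp_p^{-1}$ is nonexpansive, and the angles of a triangle add up to at most $\pi$.

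We write $K\le-1$ if all sectional curvatures are at most $-1$. In this case the angles of a triangle do not exceed those of its comparison triangle, the triangle of $\mathbb H^2$ with the same side lengths. Hence, if $\theta$ is the angle at $q$ in the triangle $pqu$,
\begin{equation}\label{cos}
\cosh d(p,u)\ge\cosh d(p,q)\cosh d(q,u)-\sinh d(p,q)\sinh d(q,u)\cos\theta .
\end{equation}
We also use Reshetnyak's majorization theorem \cite{AKP}. If $K\le-1$, then for each closed geodesic quadrilateral in $M$ there is a solid convex quadrilateral in $\mathbb H^2$, possibly degenerate, and a nonexpansive map from it to $M$ that takes its sides isometrically onto the given sides.

The manifold $M$ is \emph{Gromov hyperbolic} if, for some $\delta$, each side of each triangle lies within distance $\delta$ of the union of the other two. This holds if $K\le-1$, and fails if $M$ contains a totally geodesic flat plane.

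\subsection{Convexity on Hadamard manifolds}
A function is convex if it is convex along geodesics. The notation $g\in\partial f(p)$ means that
\begin{equation}\label{sub}
f(q)\ge f(p)+\langle g,\exp_p^{-1}q\rangle,\qquad q\in M.
\end{equation}
Let $C$ be a nonempty closed convex set. The projection $\Pi_C$ is nonexpansive, and the angle at $\Pi_C(p)$ between $p$ and a point of $C$ is at least $\pi/2$. The function $d_C$ is convex. Outside $C$ it is differentiable, and $-\grad d_C(p)$ is the unit vector pointing to $\Pi_C(p)$.

The following comparison facts are classical (see \cite{AB} for the last one). We include the short proofs.

\begin{proposition}\label{geo}
Let $K\le-1$ and let $C\subset M$ be nonempty, closed and convex.
\begin{itemize}
\item[i)] If $p\notin C$ and $u\in C$, then $\cosh d(p,u)\ge\cosh d_C(p)\cosh d(\Pi_C(p),u)$. The angle $\phi$ at $p$ between $u$ and $\Pi_C(p)$ satisfies $\phi\le\pi/2$ and $\sin\phi\le1/\cosh d_C(p)$.
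\item[ii)] If $d_C(p)=d_C(q)=\rho>0$, then
\[
\cosh\rho\,\sinh\frac{d(\Pi_C(p),\Pi_C(q))}2\le\sinh\frac{d(p,q)}2 .
\]
\item[iii)] If $c:[0,\ell]\to M$ is a unit speed geodesic and $h=\sinh (d_C\circ c)$, then
\[
h(s)\sinh\ell\le h(0)\sinh(\ell-s)+h(\ell)\sinh s,\qquad 0\le s\le\ell .
\]
\end{itemize}
\end{proposition}
\begin{proof}
i) The first claim follows from \eqref{cos}. The comparison triangle has an angle of at least $\pi/2$ at the vertex corresponding to $\Pi_C(p)$. So its angle at the vertex corresponding to $p$ is at most the angle of parallelism $\arcsin(1/\cosh d_C(p))$.

ii) Let $a=\Pi_C(p)$ and $b=\Pi_C(q)$ be distinct, and let $\phi$ be the angle at $a$ between $b$ and $q$. The comparison triangle of $abq$ has an angle of at least $\pi/2$ at $b$. Hence $\phi\le\pi/2$ and, by the law of sines, $\sinh d(a,q)\sin\phi\le\sinh\rho$. The angle at $a$ between $p$ and $q$ is at least $\pi/2-\phi$. By \eqref{cos} and i),
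\[
\cosh d(p,q)\ge\cosh\rho\cosh d(a,q)-\sinh^2\rho\ge\cosh^2\rho\cosh d(a,b)-\sinh^2\rho .
\]
Subtracting $1$ from both sides gives the claim.

iii) Majorize the quadrilateral $c(0),c(\ell),\Pi_C(c(\ell)),\Pi_C(c(0))$. Let $\tilde c$ be the side corresponding to $c$, and $\tilde C$ the opposite side. Then $d_C\circ c\le d_{\tilde C}\circ\tilde c$, with equality at $0$ and $\ell$, so it suffices to work in $\mathbb H^2$. There, if $c(s)\notin C$, take the line through $\Pi_C(c(s))$ perpendicular to the segment joining it to $c(s)$. Let $y$ be the hyperbolic sine of the signed distance to this line, positive on the side of $c(s)$. Along $c$ we have $y''=y$, $y\le h$ and $y(s)=h(s)$, and the claim follows.
\end{proof}

\section{The Terminal Point in Negative Curvature}\label{sec3}
From now on $\{p^k\}$ is generated by \eqref{prox}, and $\Pi:=\Pi_U$. We call $[p^k,p^{k+1}]$ the $k$-th \emph{edge}, and the concatenation of the edges the \emph{proximal path}. Put
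\[
g^{k+1}=\lambda_k\exp^{-1}_{p^{k+1}}p^k,\qquad \ell_k=d(p^k,p^{k+1}),\qquad\sigma_k=\|g^{k+1}\|=\lambda_k\ell_k .
\]

\begin{proposition}\label{basic}
On any Hadamard manifold the following hold.
\begin{itemize}
\item[i)] The point $p^{k+1}$ is characterized by $g^{k+1}\in\partial f(p^{k+1})$ and depends nonexpansively on $p^k$. The sequence converges to a point $\bar p\in U$.
\item[ii)] $\sigma_k\ell_k\le f(p^k)-f(p^{k+1})$, the sequence $\{\sigma_k\}$ is nonincreasing, and $\sigma_kd_U(p^{k+1})\ge f(p^{k+1})-f^*$.
\item[iii)] If $f(z)\le f(p^{k+1})$, then $d(\cdot,z)$ is nonincreasing along the $k$-th edge. In particular $d_U$ and $d(\cdot,u)$, for $u\in U$, are nonincreasing along the proximal path.
\end{itemize}
\end{proposition}
\begin{proof}
For i) see \cite{FO,Ba}. Applying \eqref{sub} to $g^{k+1}$ with $q=p^k$ and with $q=\Pi(p^{k+1})$ gives the two inequalities in ii). Applying it to $g^k$ gives $f(p^k)-f(p^{k+1})\le\sigma_{k-1}\ell_k$, whence $\sigma_k\le\sigma_{k-1}$. In iii), \eqref{sub} gives $\langle g^{k+1},\exp^{-1}_{p^{k+1}}z\rangle\le0$. So the convex function $d^2(\cdot,z)$ has nonpositive derivative at the end of the edge.
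\end{proof}

\begin{definition}
We call $U$ a set of weak sharp minimizers with modulus $\alpha>0$ if $f-f^*\ge\alpha d_U$ on $M$.
\end{definition}

Under this condition, item ii) shows that a step ending outside $U$ lowers $f$ by at least $\alpha^2/\lambda_k$. Thus $p^k=\bar p$ for large $k$, which is the finite termination of \cite{F,BC}.

\emph{In the rest of this section $K\le-1$.} If $x,x'$ lie in this order on one edge, then item iii) and \eqref{cos} give
\begin{equation}\label{edge}
\cosh d(x,u)\ge\cosh d(x,x')\cosh d(x',u),\qquad u\in U.
\end{equation}
We first extend \eqref{edge} to any number of consecutive edges on which $\sigma_k$ varies by a factor of at most two. For this we need an estimate that has no Euclidean counterpart: a descent of $f$ near $x$ turns the negative subgradient towards every minimizer, however distant. It is related in spirit to the absence of nonconstant affine functions in negative curvature (cf.\ \cite{KLLN}).

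\begin{proposition}\label{angle}
Let $g\in\partial f(x)$, $\sigma=\|g\|>0$ and $s>0$. Suppose that some $y$ satisfies $d(x,y)\le s$ and $f(y)\le f(x)-\sigma s/2$. If $u\in U$ and $\theta$ is the angle between $-g$ and $\exp_x^{-1}u$, then
\[
\tanh d(x,u)\,\cos\theta\ge\tfrac1{50}\tanh s .
\]
\end{proposition}
\begin{proof}
Let $t=\min\{s,1\}$, so that $t\ge\tanh s$. Replace $y$ by the point of $[x,y]$ at the fraction $t/s$ from $x$. Then $d(x,y)\le t$ and $f(y)\le f(x)-\sigma t/2$. Since $f(u)\le f(y)$, inequality \eqref{sub} gives $d(x,u)\cos\theta\ge t/2$. If $d(x,u)\le6$, then $\tanh d(x,u)\ge d(x,u)/7$ and we are done.

Otherwise take $z\in[x,u]$ with $d(x,z)=6$, and let $w$ be the midpoint of $[y,z]$. By convexity $f(z)\le f(x)$ and $f(w)\le f(x)-\sigma t/4$. Since $d(y,z)\ge5$, Proposition~\ref{geo} iii) with $C=[x,z]$ gives
\[
d_C(w)\le\frac{\sinh t}{2\cosh(5/2)}\le\frac t8 .
\]
As $\exp_x^{-1}$ is nonexpansive and $\cos\theta>0$, we obtain
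\[
-\frac{\sigma t}4\ge\langle g,\exp_x^{-1}w\rangle\ge\langle g,\exp_x^{-1}\Pi_C(w)\rangle-\frac{\sigma t}8\ge-6\sigma\cos\theta-\frac{\sigma t}8 .
\]
Hence $\cos\theta\ge t/48$. It remains to note that $\tanh6>48/50$.
\end{proof}

\begin{proposition}\label{block}
If $i<j$, $p^j\notin U$ and $\sigma_{j-1}\ge\sigma_i/2$, then
\[
\ln\cosh(\ell_i+\dots+\ell_{j-1})\le50\,\big(d_U(p^i)-d_U(p^j)\big).
\]
\end{proposition}
\begin{proof}
Let $u=\Pi(p^i)$ and $s_k=\ell_k+\dots+\ell_{j-1}$, with $s_j=0$. For $i\le k<j$, Proposition~\ref{basic} ii) gives $f(p^j)\le f(p^{k+1})-\sigma_ks_{k+1}/2$. Apply Proposition~\ref{angle} with $x=p^{k+1}$, $g=g^{k+1}$, $y=p^j$ and $s=s_{k+1}$. For $k=j-1$ its conclusion is just $\cos\theta\ge0$, which also holds. The angle at $p^{k+1}$ between $p^k$ and $u$ is $\pi-\theta$, so \eqref{cos} yields
\[
\frac{\cosh d(p^k,u)}{\cosh d(p^{k+1},u)}\ge\cosh\ell_k+\frac1{50}\sinh\ell_k\tanh s_{k+1}\ge\Big(\frac{\cosh s_k}{\cosh s_{k+1}}\Big)^{1/50}.
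\]
The last step uses $(A+B)^{1/50}\le A+B/50$ for $A\ge1$ and $B\ge0$. Multiply over $k$, and use $d(p^j,u)\ge d_U(p^j)$ and the fact that $\ln\cosh$ is $1$-Lipschitz.
\end{proof}

\begin{corollary}\label{length}
Suppose that $f^*=0$, that $f\ge d_U$ on $\{d_U\ge1\}$, and that $d_U(p^m)\ge1$. Let $k<m$. An arc of the proximal path that lies between $p^k$ and $p^m$, and along which $d_U$ drops by at most $1$, has length at most $70\sqrt{1+\ln f(p^{k+1})}$.
\end{corollary}
\begin{proof}
Let $F=f(p^{k+1})\ge1$. The arc consists of at most two end pieces, each inside an edge, and of complete edges with indices $k<l<m$. For these $\sigma_l\ge1$ and $\sum\sigma_l\ell_l\le F$. So those with $\sigma_l\ge F$ have total length at most $1$. Group the others according to the integer part of $\log_2\sigma_l$. Each group consists of consecutive edges.

Counting the end pieces, we get at most $3+\log_2F$ subarcs. If $d_U$ drops by $a$ along one of them, its length $\ell$ satisfies $\ln\cosh\ell\le50a$, by Proposition~\ref{block} or \eqref{edge}. With $y=\ln\cosh\ell$ we have $\ell=y+\ln(1+\sqrt{1-e^{-2y}})\le y+\sqrt{2y}$, so $\ell\le50a+10\sqrt a$. By the Cauchy--Schwarz inequality the total length is at most $51+10\sqrt{3+\log_2F}\le70\sqrt{1+\ln F}$.
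\end{proof}

Let $\mu$ be the probability measure on $(0,\infty)$ with density $\sinh\rho/\cosh^2\rho$. It satisfies $\mu([\rho,\infty))=1/\cosh\rho$, and the substitution $t=1/\cosh\rho$ turns it into Lebesgue measure on $(0,1)$. Direct computation gives
\begin{equation}\label{moments}
\int\rho\,d\mu=\frac\pi2,\qquad\int\ln\cosh\rho\,d\mu=1,\qquad\int\ln\sinh\rho\,d\mu=\ln2 .
\end{equation}

Corollary~\ref{length} is weak where $f$ is very large. There, however, the current sublevel set contains a thick tube around $U$, of radius
\[
\rho_k:=\inf\{d_U(x): f(x)\ge f(p^{k+1})\}.
\]
The next proposition is the key step. It shows that such a tube slows down the motion of the projection onto $U$. The proof winds a taut string around the tube. In the Euclidean plane, involutes were used in a related way to confine steepest descent curves \cite{LMV}.

\begin{proposition}\label{string}
Let $m\ge1$ and $\rho_{m-1}>0$. Parametrize the proximal path from $p^0$ to $p^m$ by arc length as $\gamma(s)$, and let $r=d_U\circ\gamma$. On the $k$-th edge put
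\[
\beta(s)=\min\Big\{\frac{|r'(s)|}{\cosh\rho_k},\ \frac3{\cosh r(s)}\Big\}.
\]
Then $d(\Pi(p^0),\Pi(p^m))\le\frac\pi2+\int\beta(s)\,ds$.
\end{proposition}
\begin{proof}
The sequence $\rho_k$ is nonincreasing and $\rho_k\le d_U(p^{k+1})$. Define
\[
E(x,z)=d(x,z)-d_U(x)+d_U(z)\ge0 .
\]
We say that $z\notin U$ is \emph{visible} from $x$ if $d_U\ge d_U(z)$ on $[z,x]$. In this case Proposition~\ref{geo} iii) on $[z,x]$, with $s\to0$, gives $\sinh d_U(x)\ge\sinh d_U(z)\cosh d(x,z)$. Therefore
\begin{equation}\label{excess}
E(x,z)\le\psi(d_U(z)),\qquad\psi(\rho):=\rho-\ln\sinh\rho .
\end{equation}
The function $\psi$ is positive and decreasing.

\emph{Step 1: the growth of $E$.} Fix $k<m$, and let $\rho=\rho_k$ and $B=\{d_U\le\rho\}$. By continuity $f\le f(p^{k+1})$ on $B$. So $d(\cdot,z)$ is nonincreasing along the $k$-th edge for each $z\in B$. In particular, the interior of the edge misses $B$. We claim that on this interior
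\begin{equation}\label{growthE}
\frac d{ds}E(\gamma(s),z)\le\beta(s)\cosh\rho,\qquad z\in B.
\end{equation}
The derivative is at most $|r'|$ by the monotonicity just noted. It is also at most $\|\grad d(\cdot,z)-\grad d_U\|=2\sin(\phi/2)$, where $\phi$ is the angle between these two unit vectors. Since $d_B=d_U-\rho$ outside $B$, Proposition~\ref{geo} i) with $C=B$ gives
\[
2\sin\frac\phi2\le\sqrt2\sin\phi\le\frac{\sqrt2}{\cosh(r-\rho)}\le\frac{3\cosh\rho}{\cosh r}.
\]
This proves \eqref{growthE}.

\emph{Step 2: one edge.} Let $z$ be visible from $p^k$, with $d_U(z)=\rho$. We claim that there is $z'$, visible from $p^{k+1}$, with $d_U(z')=\rho$ and
\begin{equation}\label{oneedge}
d(\Pi(z),\Pi(z'))\le\frac{E(p^k,z)-E(p^{k+1},z')}{\cosh\rho}+\int_{\text{edge }k}\beta .
\end{equation}
Divide the edge by points $x_0=p^k,\dots,x_n=p^{k+1}$ into pieces of length $\eta<\rho$. Put $y_0=z$, and let $y_{i+1}$ be the first point of $[x_{i+1},y_i]$ that belongs to $B$. Then $d_U(y_i)=\rho$ and $y_i$ is visible from $x_i$. By \eqref{growthE}, the distance $\delta_i=d(y_i,y_{i+1})$ satisfies
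\begin{equation}\label{delta}
\begin{split}
\delta_i&=E(x_{i+1},y_i)-E(x_{i+1},y_{i+1})\\
&\le E(x_i,y_i)-E(x_{i+1},y_{i+1})+\cosh\rho\int_{[x_i,x_{i+1}]}\beta .
\end{split}
\end{equation}
The segment $[x_{i+1},y_i]$ lies within distance $\eta$ of $[x_i,y_i]$, so $d_U\ge\rho-\eta$ on it. Proposition~\ref{geo} iii) at the midpoint of $[y_{i+1},y_i]$ then gives $\cosh(\delta_i/2)\le\sinh\rho/\sinh(\rho-\eta)$. By Proposition~\ref{geo} ii) and the inequality $\sinh t\le t\cosh t$,
\[
d(\Pi(y_i),\Pi(y_{i+1}))\le\frac{2\sinh(\delta_i/2)}{\cosh\rho}\le\frac{\sinh\rho}{\sinh(\rho-\eta)}\cdot\frac{\delta_i}{\cosh\rho}.
\]
Sum over $i$, use \eqref{delta}, and let $\eta\to0$. The points $y_n$ stay bounded by \eqref{excess}, and visibility passes to the limit. Any cluster point $z'$ satisfies \eqref{oneedge}.

\emph{Step 3: passing to a thinner tube.} Let $z'$ be visible from $x$, and let $z''$ be an interior point of $[z',\Pi(z')]$. Then $\Pi(z'')=\Pi(z')$, and $E(x,z'')\le E(x,z')$ by the triangle inequality. Moreover $z''$ is visible from $x$. This is clear if $x=z'$. Otherwise, visibility of $z'$ means that the triangle $xz'z''$ has an angle of at least $\pi/2$ at $z'$. Its angle at $z''$ is then at most $\pi/2$. So the convex function $d_U$ has nonnegative initial derivative along $[z'',x]$, as required.

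\emph{Step 4: summation.} Let $z_0\in[p^0,\Pi(p^0)]$ satisfy $d_U(z_0)=\rho_0$. It is visible from $p^0$, and $E(p^0,z_0)=0$. Given $z_k$, obtain $z_k'$ from Step 2 and put $E_k=E(p^{k+1},z_k')$. If $k<m-1$, let $z_{k+1}\in[z_k',\Pi(z_k')]$ satisfy $d_U(z_{k+1})=\rho_{k+1}$. By Step 3 it is visible from $p^{k+1}$, and $E(p^{k+1},z_{k+1})\le E_k$.

The point $b=\Pi(z'_{m-1})$ satisfies $d(p^m,b)\le d_U(p^m)+E_{m-1}$. Proposition~\ref{geo} i) gives $\cosh d(\Pi(p^m),b)\le e^{E_{m-1}}$, and so $d(\Pi(p^m),b)\le E_{m-1}+\ln2$. Add this to the inequalities \eqref{oneedge}. With $E_{-1}=0$, and with $\rho_m$ read as $0$, we get
\begin{align*}
d(\Pi(p^0),\Pi(p^m))-\int\beta&\le\sum_{k=0}^{m-1}\frac{E_{k-1}-E_k}{\cosh\rho_k}+E_{m-1}+\ln2\\
&=\sum_{k=0}^{m-1}E_k\,\mu([\rho_{k+1},\rho_k])+\ln2\le\int\psi\,d\mu+\ln2 .
\end{align*}
The last step uses $E_k\le\psi(\rho_k)$ and the monotonicity of $\psi$. By \eqref{moments} the right side equals $\pi/2$.
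\end{proof}

We can now prove the central result. Sharpness is needed only at distance at least $1$ from $U$, so the theorem also covers many problems on which the method does not terminate.

\begin{theorem}\label{thm:main}
Let $M$ be a Hadamard manifold with $K\le-1$, and let $f:M\to\mathbb R$ be convex with solution set $U\ne\emptyset$. Let $\alpha>0$, and let $\kappa:[0,\infty)\to[1,\infty)$ be nondecreasing. Suppose that
\[
f-f^*\ge\alpha d_U\ \text{ on }\{d_U\ge1\},\qquad f-f^*\le\alpha\kappa(d_U)d_U\ \text{ on }M.
\]
Then the limit of every sequence \eqref{prox} satisfies $d(\bar p,\Pi_U(p^0))\le I(\kappa)+13$.
\end{theorem}
\begin{proof}
Replacing $f$ by $(f-f^*)/\alpha$ and $\lambda_k$ by $\lambda_k/\alpha$, we may assume that $f^*=0$ and $\alpha=1$. If $d_U(p^0)<1$, the claim follows from Proposition~\ref{basic} iii). Otherwise let $m$ be the last index with $d_U(p^m)\ge1$, and let $u=\Pi(p^m)$. Since $d(p^m,u)\le\ell_m+1$, inequality \eqref{edge} gives $\cosh d(p^{m+1},u)\le e$. Hence
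\begin{equation}\label{last}
d(\bar p,\Pi(p^m))\le d(p^{m+1},u)<2 .
\end{equation}
We may therefore assume that $m\ge1$. The upper bound on $f$ gives $\rho_{m-1}>0$, so Proposition~\ref{string} applies. It also gives
\begin{equation}\label{value}
f(p^{k+1})\le\rho\,\kappa(\rho)\qquad\text{whenever }\rho>\rho_k .
\end{equation}

For each integer $j\ge1$, let $A_j$ be the arc of $\gamma$ on which $j\le r<j+1$, and let $T_j=\int_{A_j}\beta$. Since $T_j\le1$,
\[
\int\beta=\sum_jT_j=\int n(\rho)\,d\mu(\rho),\qquad n(\rho):=\#\{j:T_j>1/\cosh\rho\}.
\]
Fix $\rho$ with $n(\rho)>0$, and let $J$ be the largest index counted by $n(\rho)$. The first term in the definition of $\beta$ shows that $A_J$ meets an edge $k$ with $\rho_k<\rho$. The arcs $A_j$ with $j<J$ come later on the path. For them, Corollary~\ref{length}, \eqref{value} and the second term in $\beta$ give
\[
T_j\le\frac{210}{\cosh j}\sqrt{1+\ln(\rho\kappa(\rho))}\le420\,e^{-j}e^{\rho/2}\sqrt{1+\ln\kappa(\rho)} .
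\]
Counting the indices $j\ge1$ for which the right side exceeds $1/\cosh\rho$, and adding one for $J$, we find
\[
n(\rho)\le1+\ln420+\ln\cosh\rho+\frac\rho2+\frac12\ln(1+\ln\kappa(\rho)).
\]
By \eqref{moments}, $\int\beta\le I(\kappa)+2+\ln420+\pi/4$. Proposition~\ref{string} and \eqref{last} complete the proof, because $4+\ln420+3\pi/4<13$.
\end{proof}

\begin{corollary}
Let $K\le-1$, let $f$ be convex and $L$-Lipschitz, and let $U$ be a set of weak sharp minimizers with modulus $\alpha\le L$. Then the method \eqref{prox} terminates at a point whose distance to $\Pi_U(p^0)$ is at most $\frac12\ln(1+\ln(L/\alpha))+13$.
\end{corollary}

\section{Optimality of the Bound and the Role of Curvature}\label{sec4}
We begin with a way to make the method follow a prescribed polygon. The polygon is indexed from its end.

\begin{proposition}\label{realize}
Let $C_0=U$, and let $C_1,\dots,C_N$ contain $U$, all these sets being nonempty, closed and convex. Suppose that the points $x_0,\dots,x_{N+1}$ satisfy:
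\begin{itemize}
\item[a)] $x_0=\Pi_U(x_1)$, and $x_k$ is an interior point of $[x_{k+1},\Pi_{C_k}(x_{k+1})]$ for $1\le k\le N$;
\item[b)] $x_j\in C_k$ for $j<k\le N$;
\item[c)] $q_k:=d_{C_{k-1}}(x_k)/d_{C_k}(x_k)\ge1$ for $1\le k\le N$.
\end{itemize}
Put $a_0=1$, $a_k=q_1\cdots q_k$ and $f=\max_ka_kd_{C_k}$. Then $f$ is convex and $d_U\le f\le a_Nd_U$. If $\inf\lambda_k>0$, the terminal point of \eqref{prox} for the objective $\alpha f$ and the starting point $x_{N+1}$ tends to $x_0$ as $\alpha\to0$.
\end{proposition}
\begin{proof}
The first assertion is clear. Let $f_k=a_kd_{C_k}$ and $F_k=\sum_{i<k}a_id(x_i,x_{i+1})$. By a), $f_k$ is affine with slope $a_k$ on $[x_k,x_{k+1}]$. By c), $f_k(x_k)=f_{k-1}(x_k)$. So $f_k(x_k)=F_k$ and $f_k(x_{k+1})=F_{k+1}$. For $j>k$ we have $f_j(x_k)=0$. For $j<k$ we have $f_j(x_k)\le F_j+a_jd(x_j,x_k)\le F_k$, since $a_i$ is nondecreasing. Hence $f(x_k)=F_k$ for all $k$, and convexity forces $f=f_k$ on $[x_k,x_{k+1}]$. It follows that $a_k$ times the unit tangent vector of $[x_k,x_{k+1}]$ is a subgradient of $f$ along this segment. At $x_0$ this holds by passing to the limit in \eqref{sub}.

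Let $\xi(t)$ run from $x_{N+1}$ to $x_0$ along the polygon, with speed $a_k$ on $[x_{k+1},x_k]$, and then rest at $x_0$. The $i$-th step for $\alpha f$ is a step for $f$ with parameter $1/\tau_i$, where $\tau_i=\alpha/\lambda_i$. By Proposition~\ref{basic} i), it maps $\xi(t)$ to $\xi(t+\tau_i)$ unless $\xi$ arrives at a vertex during $(t,t+\tau_i)$. In the latter case it errs by at most $2a_N\tau_i$, because $f$ is $a_N$-Lipschitz. At most $N+1$ steps are of this kind, and all steps are nonexpansive. So the terminal point is within $2(N+1)a_N\alpha/\inf\lambda_i$ of $x_0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $\{\lambda_k\}$ as in \eqref{prox} with $\inf\lambda_k>0$, and a nondecreasing $\kappa:[0,\infty)\to[1,\infty)$. Let $\Delta(\kappa)$ be the supremum of $d(\bar p,\Pi_U(p^0))$ over all $p^0\in\mathbb H^2$ and all convex $f$ on $\mathbb H^2$ that satisfy \eqref{G} for some $\alpha>0$. Then $\Delta(\kappa)$ is finite if and only if $I(\kappa)$ is finite, and in that case
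\[
I(\kappa)-\tfrac12\ln(1+I(\kappa))-9\le\Delta(\kappa)\le I(\kappa)+13 .
\]
If $\kappa$ is constant, then moreover $\Delta(\kappa)\ge I(\kappa)-1$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bounds we use Proposition~\ref{realize}, with $U$ a complete geodesic.

\emph{Constant $\kappa$.} In the upper half-plane with coordinates $(X,Y)$, let $U=\{X=0\}$, $N=\lfloor\log_3\kappa\rfloor$ and $C_k=\{X\le2k\}$ for $k\ge1$. Put
\[
x_k=(2k+1,Y_k),\qquad Y_k^2=1+8(N+1-k),\qquad1\le k\le N+1,
\]
and $x_0=\Pi(x_1)$. The points $x_k$ and $x_{k+1}$ lie on a circle centered at $(2k,0)$, which gives a). Condition b) is clear, and $q_k=\arsinh(3/Y_k)/\arsinh(1/Y_k)\in[1,3]$. So $a_N\le\kappa$. Since $\Pi(X,Y)=(0,\sqrt{X^2+Y^2})$,
\[
\Delta(\kappa)\ge\frac12\ln\frac{(2N+3)^2+1}{8N+10}\ge\frac12\ln\frac{N+2}3\ge I(\kappa)-1 .
\]

\emph{General $\kappa$: the construction.} Use coordinates $(r,t)$ in which the metric is $dr^2+\cosh^2r\,dt^2$ and $U=\{r=0\}$. Then $d_U=|r|$ and $\Pi(r,t)=(0,t)$. Along a unit speed geodesic write $r'=\cos\theta$ and $t'=\sin\theta/\cosh r$. The Clairaut quantity $\cosh r\sin\theta$ is constant. The functions $h=\sinh r$ and $v=\cosh r\cos\theta$ satisfy $h'=v$ and $v'=h$.

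Fix $0<\varepsilon\le1/4$. For $r\ge0$ set
\[
\rho(r)=\inf\{\rho\ge0:\ln\kappa(\rho)\ge5\varepsilon^{-1}\sinh^2r\},\qquad w(r)=1/\cosh\rho(r),
\]
with $w(r)=0$ if $\rho(r)=\infty$. Call a height $r$ \emph{admissible} if $w(r)\cosh r\ge4$. Since $w$ is nonincreasing, a decreasing limit of admissible heights is admissible. We shall prove that
\begin{equation}\label{lower}
\Delta(\kappa)\ge(1-3\varepsilon)\int_0^\infty w(r)\,dr-2\pi .
\end{equation}
If no height is admissible, this is trivial, because $\int_0^\infty4\,dr/\cosh r=2\pi$. Otherwise take $x_1$ at the least admissible height, and $x_0=\Pi(x_1)$.

Given $x_k$ at an admissible height $r_k$, let $c_k$ be the unit speed geodesic with
\[
c_k(0)=x_k,\qquad v(0)=\cosh\rho(r_k)+\varepsilon,\qquad0<\theta(0)<\pi/2 .
\]
Admissibility gives $\cos\theta(0)\le1/2$, so $\sin\theta(0)\ge\sqrt3/2$. For $s\ge0$, both $r$ and $t$ increase along $c_k$, and $v\ge1$. Define $m_k>b_k>0$ by
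\[
\tanh m_k=2\tanh b_k=\varepsilon/\cosh r_k .
\]
Let $s_k$ be the least $s\ge m_k$ such that $c_k(s)$ has admissible height. If there is none, put $s_k=m_k$ and end the construction with this step. Set $x_{k+1}=c_k(s_k)$. Let $C_k$ be the closed half-plane that is bounded by the perpendicular to $c_k$ at $c_k(-b_k)$ and does not contain $x_k$. Put $s_0=r_1$ and $b_0=r_0=0$. Condition a) holds by construction. From $v(s)=\cosh s\,(v(0)+\sinh r_k\tanh s)$ we get
\begin{equation}\label{v}
v(-b_k)>\cosh\rho(r_k),\qquad v(s)\le\frac{(1+\varepsilon)(1+2\varepsilon)}{w(r_k)}\quad(0\le s\le m_k).
\end{equation}

\emph{Conditions b) and c).} The Clairaut constant of the boundary of $C_k$ has absolute value $v(-b_k)=\cosh\rho'$, where $\rho'>\rho(r_k)$. So this geodesic touches the curve $\{r=\rho'\}$ at some $t=\tau$. The outward normal $c_k'(-b_k)$ has positive $r$-component, and therefore
\begin{equation}\label{halfplane}
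C_k=\{(r,t):\tanh r\le\tanh\rho'\cosh(t-\tau)\}\supset\{d_U\le\rho'\}.
\end{equation}
The same normal has positive $t$-component, so $t<\tau$ at $c_k(-b_k)$. The lines $c_k$ and $\{t=\tau\}$ are distinct perpendiculars to the boundary of $C_k$ and do not meet. Hence $t(x_k)<\tau$.

Let $k\ge2$, and let $\phi$ be the angle between $c_{k-1}'(s_{k-1})$ and $c_k'(0)$. Both directions have $\theta\in(0,\pi/2)$, so $\cos\phi$ is at least the product of their values of $\sin\theta$. By Clairaut's relation $\cos\phi\ge\frac34\cosh r_{k-1}/\cosh r_k$, whence
\begin{equation}\label{turn}
\tanh s_{k-1}\cos\phi\ge\tanh b_k .
\end{equation}
The projection of $x_{k-1}$ onto the line $c_k$ is $c_k(-s)$, where $\tanh s=\tanh s_{k-1}\cos\phi$. Thus $x_{k-1}\in C_k$. For $j<k-1$, neither coordinate of $x_j$ exceeds that of $x_{k-1}$, and $t(x_{k-1})<\tau$. So $x_j\in C_k$ by \eqref{halfplane}. Since also $x_0\in C_1$, condition b) holds. We have $q_k=(s_{k-1}+b_{k-1})/b_k$, so c) follows from \eqref{turn} and $r_1>b_1$.

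\emph{The growth of $f$.} Write $h_k=\sinh r_k$. We have $b_{k-1}\le s_{k-1}\le h_k-h_{k-1}$ and $\cosh r_k\le\frac54h_k$. Hence
\[
\ln q_k\le q_k\le4\varepsilon^{-1}s_{k-1}\cosh r_k\le5\varepsilon^{-1}(h_k^2-h_{k-1}^2),
\]
and $\ln a_k\le5\varepsilon^{-1}h_k^2$. Outside $C_k$ we have $d_U>\rho(r_k)$ by \eqref{halfplane}, and so $a_k\le\kappa(d_U)$. Since $d_{C_k}\le d_U$, the function $\alpha f$ satisfies \eqref{G}.

\emph{The error.} Along the polygon from $x_0$ to $x_{N+1}$,
\[
\frac{dt}{dr}=\frac{\sin\theta}v\ge\frac{1-\cos\theta}v=\frac1v-\frac1{\cosh r}.
\]
On $c_k([0,m_k])$, \eqref{v} gives $1/v\ge(1-3\varepsilon)w(r)$. On the rest of the polygon, vertices excepted, the height is not admissible, so $dt/dr\ge0\ge w(r)-4/\cosh r$. By Proposition~\ref{realize},
\[
\Delta(\kappa)\ge t(x_{N+1})-t(x_0)\ge\int_0^{r_{N+1}}\Big((1-3\varepsilon)w(r)-\frac4{\cosh r}\Big)dr .
\]
If the construction ends at $x_{N+1}$, the integrand is negative beyond $r_{N+1}$. If it never ends, then $r_N\to\infty$, because $h_{k+1}-h_k\ge\varepsilon/\cosh r_k$. In both cases \eqref{lower} follows.

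Finally $w(r)=\mu([\rho(r),\infty))$. Fubini's theorem and $\arsinh x\ge\frac12\ln(1+x^2)$ give
\[
\int_0^\infty w(r)\,dr\ge\int\arsinh\sqrt{\frac{\varepsilon\ln\kappa(\rho)}5}\,d\mu(\rho)\ge I(\kappa)-\frac12\ln\frac5\varepsilon .
\]
If $I(\kappa)=\infty$, then $\Delta(\kappa)=\infty$. Otherwise take $\varepsilon=1/(4+4I(\kappa))$ in \eqref{lower}, and note that $\frac34+\frac12\ln20+2\pi<9$.
\end{proof}

We now drop the assumption $K\le-1$. Two known results will be used.
\begin{itemize}
\item The Morse lemma \cite[III.H.1.7]{BH}. Let $M$ be Gromov hyperbolic with constant $\delta$, and let a path satisfy $|s-t|/\kappa\le d(\gamma(s),\gamma(t))\le|s-t|$. Then it is within Hausdorff distance $H(\delta,\kappa)$ of the segment joining its ends.
\item A special case of a theorem of Masur and Minsky \cite[Theorem 2.3]{MM}. Suppose that there are $\eta,D>0$ such that $d(p,q)\le\eta\,d_S(p)$ implies $d(\Pi_S(p),\Pi_S(q))\le D$, for every geodesic segment $S$. Then $M$ is Gromov hyperbolic.
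\end{itemize}

\begin{theorem}\label{thm:hyp}
Let $M$ be any Hadamard manifold, and let $\kappa>1$ be a constant.
\begin{itemize}
\item[i)] If $M$ is Gromov hyperbolic with constant $\delta$, then $d(\bar p,\Pi_U(p^0))\le H(\delta,\kappa)+3\delta$ for every convex $f$ satisfying \eqref{G} and every sequence \eqref{prox}.
\item[ii)] If $M$ is not Gromov hyperbolic and $\lambda_k\equiv\lambda$, then for every $R>0$ there are a convex $f$ satisfying \eqref{G} for some $\alpha>0$, and a starting point, such that
\[
d_U(p^0)\le R,\qquad d(\bar p,\Pi_U(p^0))\ge\frac{\kappa-1}{16\kappa}R .
\]
\end{itemize}
\end{theorem}
\begin{proof}
i) Comparing \eqref{sub} with \eqref{G} along the ray in the direction of $g^{k+1}$ gives $\sigma_k\le\alpha\kappa$. If $p^{k+1}\notin U$, then \eqref{sub} with $q=\Pi(p^{k+1})$ gives $\langle g^{k+1},\grad d_U\rangle\ge\alpha$. So $d_U$ decreases at rate at least $1/\kappa$ at the end of the $k$-th edge, and by convexity along the whole edge. If $p^{k+1}\in U$, then $p^{k+1}=\Pi(p^k)$ and the rate is $1$. The Morse lemma therefore applies to the proximal path.

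Let $a=\Pi(p^0)$. By connectedness, some $y\in[p^0,\bar p]$ is within $\delta$ both of a point $y'\in[p^0,a]$ and of $[a,\bar p]\subset U$. Then $d(y',a)=d_U(y')\le2\delta$, so $d(y,a)\le3\delta$. The proximal path thus comes within $H(\delta,\kappa)+3\delta$ of $a$. By Proposition~\ref{basic} iii) it stays within that distance.

ii) Let $\eta=(\kappa-1)/(4\kappa)$ and $D=\eta R$. By the theorem of Masur and Minsky there are a segment $S$ and points $p,q$ with $d(p,q)\le\eta d_S(p)$ whose projections $a,b$ onto $S$ are more than $D$ apart. Moving $q$ towards $p$, we may assume that $d(a,b)=D$. Then $d_S(p)\ge R$. Put $U=[a,b]$.

Replace $p$ and $q$ by the points of $[a,p]$ and $[b,q]$ at the fraction $R/d_S(p)$ from $a$ and from $b$. By convexity of the distance we now have
\[
\Pi(p)=a,\qquad\Pi(q)=b,\qquad d_U(p)=R,\qquad d(p,q)\le2D .
\]
Let $y\in[b,p]$ satisfy $d(b,y)=d(b,p)/4$. It lies within $D/2$ of $[b,q]$, all of whose points project to $b$. Hence $d(\Pi(y),a)\ge D/2$. Also $d_U(y)\le R$. Define
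\[
f=\alpha\max\{d_U,\ \kappa\,(d(\cdot,b)-D)\},\qquad\alpha=\lambda\,d(p,y)/\kappa .
\]
This function satisfies \eqref{G}, because $d(\cdot,b)-D\le d_U$. Since $d(y,b)\ge R/4=\kappa D/(\kappa-1)$, the second term attains the maximum at $y$. So $\lambda\exp_y^{-1}p\in\partial f(y)$, and one proximal step takes $p$ to $y$. The sequences started at $p$ and at $y$ thus have the same terminal point. It is at distance at least $D/4$ from one of $\Pi(p)$ and $\Pi(y)$.
\end{proof}

\section{Final Remarks}\label{sec5}
Under weak sharp minima the proximal point method terminates on every Hadamard manifold, but the point it returns is governed by the geometry. If $K\le-1$ and \eqref{G} holds with $I(\kappa)$ finite, then $U$ and $p^0$ determine that point up to a bounded error, whatever the objective and the step sizes. The estimate is informative when $d_U(p^0)$ and the diameter of $U$ are large compared with the curvature scale. It has no analogue on manifolds containing a flat plane, such as the positive definite matrices of order at least two with the affine invariant metric.

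We have not optimized the additive constants. For nonconstant $\kappa$, we do not know whether the term $\frac12\ln(1+I(\kappa))$ can be removed from Theorem~\ref{thm:sharp}.

\begin{thebibliography}{99}

\bibitem{AB} Alexander, S., Bishop, R. L. $\mathcal FK$-convex functions on metric spaces. Manuscripta Math. 110 (2003), 115--133.

\bibitem{AKP} Alexander, S., Kapovitch, V., Petrunin, A. Alexandrov Geometry: Foundations. Amer. Math. Soc., 2024.

\bibitem{Ba} Ba\v{c}\'ak, M. Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, 2014.

\bibitem{BC} Bento, G. C., Cruz Neto, J. X. Weak sharp minima and finite termination of the proximal point method for convex functions on Hadamard manifolds. arXiv preprint, May 2012.

\bibitem{BH} Bridson, M. R., Haefliger, A. Metric Spaces of Non-Positive Curvature. Springer, 1999.

\bibitem{BF} Burke, J. V., Ferris, M. C. Weak sharp minima in mathematical programming. SIAM J. Control Optim. 31 (1993), 1340--1359.

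\bibitem{DFKL} Dauber, A., Feder, M., Koren, T., Livni, R. Can implicit bias explain generalization? Stochastic convex optimization as a case study. arXiv:2003.06152, 2020.

\bibitem{FO} Ferreira, O. P., Oliveira, P. R. Proximal point algorithm on Riemannian manifolds. Optimization 51 (2002), 257--270.

\bibitem{F} Ferris, M. C. Finite termination of the proximal point algorithm. Math. Programming 50 (1991), 359--366.

\bibitem{KLLN} Krist\'aly, A., Li, C., L\'opez-Acedo, G., Nicolae, A. What do `convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. 170 (2016), 1068--1074.

\bibitem{Le} Lemaire, B. An asymptotical variational principle associated with the steepest descent method for a convex function. J. Convex Anal. 3 (1996), 63--70.

\bibitem{Lev} Levinson, N. Gap and Density Theorems. Amer. Math. Soc., 1940.

\bibitem{LMWY} Li, C., Mordukhovich, B. S., Wang, J., Yao, J.-C. Weak sharp minima on Riemannian manifolds. SIAM J. Optim. 21 (2011), 1523--1560.

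\bibitem{LMV} Longinetti, M., Manselli, P., Venturi, A. Bounding regions to plane steepest descent curves of quasiconvex families. J. Appl. Math., 2016.

\bibitem{MM} Masur, H. A., Minsky, Y. N. Geometry of the complex of curves I: hyperbolicity. Invent. Math. 138 (1999), 103--149.

\bibitem{SS} Solodov, M. V., Svaiter, B. F. Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. 87 (2000), 189--202.

\bibitem{WLLY} Wang, J., Li, C., L\'opez, G., Yao, J.-C. Proximal point algorithms on Hadamard manifolds: linear convergence and finite termination. SIAM J. Optim. 26 (2016), 2696--2729.

\end{thebibliography}

\end{document}
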